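# A SHORT PROOF OF THE RANK THEOREM FOR KEY–VALUE PREFIXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A key–value prefix in linear attention can imitate a weight update, with an error governed by one singular value of that update. This is the main theorem (Theorem 3) of *Treating Alignment as an In-Context Approximation Problem*. Its original proof combines a coercivity argument, the Eckart–Young–Mirsky theorem, Hoeffding's lemma, the chain rule for relative entropy and Pinsker's inequality. We give a short, self-contained proof that invokes none of these. The probabilistic part is one variance estimate, for the belief of an observer who must guess which of two policies is producing a response. The algebraic part uses one singular value decomposition and a dimension count. The exact-rank statement then follows from the upper and lower bounds. All three parts of the theorem are obtained under the original hypotheses, and the lower bound on the policy error improves.

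## 1 INTRODUCTION

A frozen model can be steered by supplying extra keys and values to an attention head. Anonymous (2026), called *the source* below, asks how well $n$ such pairs can replace a change of weights. For a linear head, the answer is given by the singular values of a matrix $B^\star$ attached to the update. An exactly bilinear update needs exactly $\operatorname{rank}B^\star$ pairs. In general, $\sigma_{n+1}(B^\star)$ controls the error from above and from below.

Most of the work in the original proof lies in two places. One is showing that an infimum over an unbounded set of low-rank matrices is attained. The other is converting a per-token discrepancy $\Delta$ into a total variation bound of $\sqrt T\Delta/4$ on responses of length $T$. The first can be omitted, and the second has a direct proof.

The simplification has three parts. First, we derive the $\sqrt T\Delta/4$ bound from the fact that $\tanh$ is 1-Lipschitz and a bound on a variance by its range (Proposition 1). Second, we get the lower bound by testing the prefix on one vector that it annihilates. Third, we read off the exact-rank statement from the two bounds (Theorem 3). Appendices A and B contain the complete argument.

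## 2 RELATED WORK

The theorem and its setting belong to the source, whose proof is the only earlier one we know. That context acts on linear attention by adding outer products is the fast-weight view of Schlag et al. (2021). Conangla Planes (2026) proves related spectral bounds for LoRA, with a different error measure. The dimension count we use is not new. It is the textbook step behind the spectral-norm Eckart–Young–Mirsky theorem (Golub & Van Loan, 2013). We apply it directly to the prefix, which avoids passing to an operator norm and then extracting singular vectors of an error matrix.

Existing tools give two routes to the $\sqrt T$ bound. The source goes through relative entropy, using Hoeffding's lemma, the chain rule and Pinsker's inequality. Hoeffding's lemma plays a similar role for bounded-range mechanisms in differential privacy (Durfee & Rogers, 2019; Cesar & Rogers, 2020). Alternatively, one can bound the one-step Bhattacharyya coefficient as in Reeb et al. (2011, Proposition 18), multiply along the response, convert back to total variation and linearize. Each route needs one inequality to reach its auxiliary quantity and another to return from it.

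Our route also has classical ingredients. Summing the squared increments of a posterior martingale is a standard device in repeated games (Aumann & Maschler, 1995; see also Neyman, 2012). There, boundedness of the posterior limits the size of its steps, whereas here small steps limit the posterior. The mixture formula for total variation is well known, and Price et al. (2026, Section 2.3) use it for autoregressive models. The bound on a variance by its range is Popoviciu's, which the source uses inside its proof of Hoeffding's lemma. Our observation is that this bound, applied to the posterior, already gives the result with the required constant. We have not found this combination elsewhere.

## 3 SETUP

We follow the notation of the source, except that the head dimension is called $k$.

**Policies.** Tasks $x$ come from a finite set and have probabilities $D(x)>0$. A response consists of $T$ tokens from a finite vocabulary. A state $s=(x,h)$ pairs a task with a string $h$ of fewer than $T$ tokens, and $(x,\varnothing)$ is a *first-token state*. The base policy $\pi_\theta$, the aligned policy $\pi_{\theta'}$ and the base policy with a context $S$, written $\pi_{\theta,S}$, give every token positive probability. Every state is therefore reachable.

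**Error.** Recall that $\mathrm{TV}(p,p')=\frac12\sum_y|p(y)-p'(y)|=\max_A|p(A)-p'(A)|$. The error of a context compares distributions of whole responses:
$$d(S)=\mathbb E_{x\sim D}\,\mathrm{TV}\big(\pi_{\theta,S}(\cdot\mid x),\,\pi_{\theta'}(\cdot\mid x)\big).$$

**Residuals.** The shifts caused by the context and by the update are $\delta_S=\log(\pi_{\theta,S}/\pi_\theta)$ and $\delta_{\theta'}=\log(\pi_{\theta'}/\pi_\theta)$. For a function $f$ of the token, let $\operatorname{osc}f=\max f-\min f$. This is a seminorm that vanishes exactly on constants. We write $f\equiv f'$ if $f-f'$ is independent of the token. The residual and its oscillation are
$$r_S(s,v)=(\delta_S-\delta_{\theta'})(s,v)=\log\frac{\pi_{\theta,S}(v\mid s)}{\pi_{\theta'}(v\mid s)},\qquad D_S(s)=\operatorname{osc}r_S(s,\cdot).$$

**From residuals to error.** The next proposition is all the probability we need.

**Proposition 1 (two-sided bridge).** *Let $S$ be a context and $\Delta\ge0$.*

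*(a) If $D_S(s)\le\Delta$ at every state, then $d(S)\le\sqrt T\,\Delta/4$.*

*(b) Suppose that at $s=(x,\varnothing)$ two tokens $v_+,v_-$ each have aligned probability at least $m>0$, and that $r_S(s,v_+)-r_S(s,v_-)\ge\Delta$. Then*
$$d(S)\ \ge\ D(x)\,m\tanh(\Delta/2)\ \ge\ D(x)\,m\,(1-e^{-\Delta/2}).$$

Appendix A contains the proof.

## 4 HOW WELL CAN A PREFIX OF LENGTH $n$ REPLACE AN UPDATE?

### 4.1 WHAT A PREFIX ADDS

At state $s$, an unnormalized linear head has a query $\mathbf q(s)\in\mathbb R^k$ and matrices $K_s,V_s$ whose rows are its keys and values. Token $v$ receives the logit $\mathbf q(s)^\top K_s^\top V_s\,\mathbf g_v$, for fixed readout vectors $\mathbf g_v\in\mathbb R^k$. A prefix $P$ of length $n$ appends rows $P_K,P_V\in\mathbb R^{n\times k}$ to these matrices. This adds $B_P=P_K^\top P_V$ to $K_s^\top V_s$. The softmax normalizer is common to all tokens, so
$$\delta_P(s,v)\equiv\mathbf q(s)^\top B_P\,\mathbf g_v.\tag{4.1}$$

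The matrix $B_P$ is a sum of $n$ arbitrary outer products, so it ranges over all matrices of rank at most $n$. The two quantities studied in the source are thus
$$H_n=\inf_{|P|\le n}\ \max_s D_P(s),\qquad E_n^{\rm KV}=\inf_{|P|\le n}d(P),$$
where $|P|$ is the length of $P$.

### 4.2 WHAT THE SPECTRUM DETERMINES

Let $\mathcal Q$ be the span of all queries and $\mathcal G$ the span of the differences $\mathbf g_v-\mathbf g_{v'}$. Equivalently, $\mathcal G$ is the orthogonal complement of the directions that move all logits equally. Denote the orthogonal projectors onto these spaces by $\Pi_Q$ and $\Pi_G$. Unmarked norms are Euclidean. The following restates Assumptions 2 and 13 of the source.

**Assumption 2 (update and constants).** The update has the form
$$\delta_{\theta'}(s,v)\equiv\mathbf q(s)^\top B\,\mathbf g_v+\nu(s,v),$$
and $\|\mathbf q(s)\|\le1$ for all $s$. Put $B^\star=\Pi_QB\,\Pi_G$, $\ \bar\nu=\max_s\operatorname{osc}\nu(s,\cdot)$, $\ g=\max_v\|\mathbf g_v\|$, and
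$$\kappa=\min_{\mathbf w\in\mathcal G,\ \|\mathbf w\|=1}\operatorname{osc}_v(\mathbf w^\top\mathbf g_v),\qquad
\gamma=\min_{\mathbf u\in\mathcal Q,\ \|\mathbf u\|=1}\ \max_x|\mathbf u^\top\mathbf q(x,\varnothing)|.$$
It is assumed that $\gamma>0$.

The constant $\kappa$ is positive because it is the minimum of a positive continuous function on a sphere. If $\mathcal Q$ or $\mathcal G$ is the zero space, then $B^\star=0$, the constants $\kappa,\gamma$ are not needed, and $\Delta_n$ below is read as $0$.

**Theorem 3 (rank theorem; Anonymous, 2026).** *Under Assumption 2, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B^\star$, continued by zeros. For every $n\ge0$ the following hold.*

*(i) When $\bar\nu=0$, we have $H_n=0$ exactly when $n\ge\operatorname{rank}B^\star$, and the shortest prefix that reproduces the update has length $\operatorname{rank}B^\star$.*

*(ii)* $\displaystyle E_n^{\rm KV}\le\min\Big\{1,\ \frac{\sqrt T}{4}\big(2g\,\sigma_{n+1}+\bar\nu\big)\Big\}.$

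*(iii) For each prefix $P$ with $|P|\le n$ there is a task $x$ such that*
$$D_P(x,\varnothing)\ \ge\ \Delta_n:=\max\{0,\ \gamma\kappa\,\sigma_{n+1}-\bar\nu\}.$$
*If a maximizer and a minimizer of the residual at that state both have aligned probability at least $m>0$, then*
$$d(P)\ \ge\ D(x)\,m\tanh(\Delta_n/2)\ \ge\ D(x)\,m\,(1-e^{-\Delta_n/2}).$$

Appendix B contains the proof. The source states (iii) with the rightmost expression, which is strictly smaller than the middle one whenever $\Delta_n>0$.

## 5 WHICH UPDATES ESCAPE EVERY CONTEXT?

The source's other theorem (its Theorem 8) concerns any model with a fixed linear readout. Its proof is already short. We keep that argument and use Proposition 1(b) in the last step, which sharpens the bound.

**Corollary 4 (fixed readout).** *Suppose that under every context $S$, including the empty one, the base model has logits $G^\top\mathbf h_S(s)+\mathbf b$ with $G,\mathbf b$ fixed. Let $\mathbf a\ne0$ satisfy $G\mathbf a=0$ and $\mathbf 1^\top\mathbf a=0$. Then $\mathbf a^\top\delta_S(s,\cdot)=0$ for all $S$ and $s$.*

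*Suppose further that $\eta=|\mathbf a^\top\delta_{\theta'}(s_0,\cdot)|/\|\mathbf a\|_1$ is positive at $s_0=(x_0,\varnothing)$, and let $m$ be the least aligned probability at $s_0$ on the support of $\mathbf a$. Then every $\pi_{\theta,S}$ differs from $\pi_{\theta'}$ at $s_0$, and*
$$d(S)\ge D(x_0)\,m\tanh\eta\ge D(x_0)\,m\,(1-e^{-\eta}).$$

Appendix C contains the proof.

## 6 DISCUSSION

The table compares what the two proofs of Theorem 3 require.

| Part | Source (its Appendices B.4, B.5, C.4, C.5) | This paper |
|---|---|---|
| (i) | Attainment of $H_n$ by closedness and coercivity; uniqueness and rank-minimality of $B^\star$ | Follows from the two bounds |
| (ii) | Truncated SVD; a cumulant generating function and two derivatives; variance–range bound; Taylor's theorem; chain rule; Pinsker (cited) | Truncated SVD; variance–range bound for the posterior martingale |
| (iii) | Eckart–Young–Mirsky (cited); top singular pair of a second matrix; a two-case lemma | One kernel vector; one chain of inequalities |

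Beyond elementary facts about variances and inner products, the only result we use without proof is the existence of the singular value decomposition.

The scope of the theorem is unchanged: it concerns a single unnormalized linear head. The source's Proposition 11 also contains a bound with squared residual oscillations averaged along trajectories of the aligned model. Our method would average along the mixture of the two policies, so we do not claim that variant. Theorem 3 does not need it.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been checked in a proof assistant.

## A PROOF OF THE BRIDGE

**Objects.** Fix a task $x$. For a string $h$ of at most $T$ tokens, let $p(h)$ and $p'(h)$ be the probabilities that the response begins with $h$ under $\pi_{\theta,S}$ and $\pi_{\theta'}$. Let $\varepsilon$ be the total variation distance between the two response distributions at $x$.

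**Idea.** A fair coin selects one of the two policies, and an observer reads the response token by token. The observer's belief about the coin is a martingale, and its expected final distance from indifference is $\varepsilon$. Each token adds at most $\Delta^2/16$ to its variance.

*Proof of Proposition 1(a).* Define
$$\mu(h)=\frac{p(h)+p'(h)}2,\qquad \beta(h)=\frac{p(h)-p'(h)}{p(h)+p'(h)}=\tanh\Big(\frac12\log\frac{p(h)}{p'(h)}\Big).$$
Draw a response $y$ from $\mu$ and put $\beta_t=\beta(y_1\cdots y_t)$. Then $\beta_0=0$. Since $\mu\beta=(p-p')/2$, we have $\mathbb E|\beta_T|=\varepsilon$ and, for each string $h$ of length $t<T$,
$$\mathbb E[\beta_{t+1}\mid h]=\sum_v\frac{p(hv)-p'(hv)}{2\mu(h)}=\beta(h).$$

Appending $v$ to $h$ adds $r_S((x,h),v)$ to $\log(p/p')$. As $v$ varies, these increments lie in an interval of length $\Delta$. Because $\tanh$ is 1-Lipschitz, the values $\beta(hv)$ lie in an interval of length $\Delta/2$. With $c$ its midpoint,
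$$\mathbb E[\beta_{t+1}^2\mid h]-\beta(h)^2=\operatorname{Var}(\beta_{t+1}\mid h)\le\mathbb E[(\beta_{t+1}-c)^2\mid h]\le\frac{\Delta^2}{16}.$$
Averaging over $h$ and summing over $t$ gives $\varepsilon^2\le\mathbb E\beta_T^2\le T\Delta^2/16$. Take square roots and average over tasks. ∎

*Proof of Proposition 1(b).* That the response begins with $v$ is an event, so $|p(v)-p'(v)|\le\varepsilon$ for each token $v$. As $p'(v_\pm)\ge m$,
$$1+\frac\varepsilon m\ \ge\ \frac{p(v_+)}{p'(v_+)}\ \ge\ e^\Delta\,\frac{p(v_-)}{p'(v_-)}\ \ge\ e^\Delta\Big(1-\frac\varepsilon m\Big).$$
Solving for $\varepsilon$ gives $\varepsilon\ge m\tanh(\Delta/2)$, and $d(S)\ge D(x)\,\varepsilon$. The last inequality in (b) follows from $1-\tanh z=e^{-z}/\cosh z\le e^{-z}$. ∎

**A refinement (not used elsewhere).** For $z\ge z'$,
$$\tanh z-\tanh z'=\frac{2\sinh(z-z')}{\cosh(z+z')+\cosh(z-z')}\le2\tanh\frac{z-z'}2.$$
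Using this in place of the Lipschitz bound improves (a) to $d(S)\le\sqrt T\tanh(\Delta/4)$. For $T=1$ this is the known sharp comparison of total variation with Hilbert's projective metric (Reeb et al., 2011, Proposition 7; Cohen & Fausti, 2023).

## B PROOF OF THE RANK THEOREM

**Objects.** Let $\rho=\operatorname{rank}B^\star$, and take a singular value decomposition $B^\star=\sum_{i\le\rho}\sigma_i\mathbf u_i\mathbf w_i^\top$. Since $B^\star=\Pi_QB\,\Pi_G$, the orthonormal vectors $\mathbf u_i$ lie in $\mathcal Q$ and the orthonormal vectors $\mathbf w_i$ lie in $\mathcal G$. For a prefix $P$ and a state $s$, put
$$\mathbf e_s=(B^\star-B_P)^\top\mathbf q(s).$$

**Idea.** The residual is controlled by $\mathbf e_s$. A prefix of length $n$ can match the first $n$ singular directions, but it must annihilate some combination of the first $n+1$.

*Proof of Theorem 3. Step 1: the residual.* We have $\mathbf q(s)\in\mathcal Q$ and $\mathbf g_v-\mathbf g_{v'}\in\mathcal G$, so
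$$\mathbf q(s)^\top B(\mathbf g_v-\mathbf g_{v'})=\mathbf q(s)^\top B^\star(\mathbf g_v-\mathbf g_{v'}).$$
Hence $B^\star$ may replace $B$ in Assumption 2, and (4.1) gives $-r_P(s,v)\equiv\mathbf e_s^\top\mathbf g_v+\nu(s,v)$.

The oscillation of $\mathbf e_s^\top\mathbf g_v$ is at most $2g\|\mathbf e_s\|$ by Cauchy–Schwarz. It is at least $\kappa\|\Pi_G\mathbf e_s\|$ because $\mathbf e_s^\top\mathbf g_v\equiv(\Pi_G\mathbf e_s)^\top\mathbf g_v$. By the triangle inequality for $\operatorname{osc}$,
$$\kappa\|\Pi_G\mathbf e_s\|-\bar\nu\ \le\ D_P(s)\ \le\ 2g\|\mathbf e_s\|+\bar\nu.\tag{B.1}$$

*Step 2: part (ii).* Choose the prefix with keys $\sigma_i\mathbf u_i$ and values $\mathbf w_i$ for $i\le\min\{n,\rho\}$. Then
$$\|\mathbf e_s\|^2=\sum_{n<i\le\rho}\sigma_i^2\,(\mathbf u_i^\top\mathbf q(s))^2\le\sigma_{n+1}^2 .$$
By (B.1), $D_P(s)\le2g\sigma_{n+1}+\bar\nu$ at every state. Proposition 1(a) and $d(P)\le1$ give (ii).

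*Step 3: part (iii).* If $n\ge\rho$, then $\Delta_n=0$ and there is nothing to prove. Let $n<\rho$ and $|P|\le n$. Since $\operatorname{rank}B_P\le n$, some unit vector $\boldsymbol\psi\in\operatorname{span}(\mathbf w_1,\dots,\mathbf w_{n+1})\subseteq\mathcal G$ satisfies $B_P\boldsymbol\psi=0$. The vector $B^\star\boldsymbol\psi$ lies in $\mathcal Q$ and has norm at least $\sigma_{n+1}$. By the definition of $\gamma$, some first-token state $s$ therefore has
$$\gamma\,\sigma_{n+1}\ \le\ |\mathbf q(s)^\top B^\star\boldsymbol\psi|\ =\ |\mathbf e_s^\top\boldsymbol\psi|\ \le\ \|\Pi_G\mathbf e_s\|.$$
Now (B.1) and $D_P(s)\ge0$ give $D_P(s)\ge\Delta_n$. Proposition 1(b) gives the bound on $d(P)$.

*Step 4: part (i).* Let $\bar\nu=0$. If $n\ge\rho$, the prefix of Step 2 has length $\rho$ and $D_P(s)=0$ at every state. So $H_n=0$, and the two next-token distributions are proportional, hence equal, at every state. If $n<\rho$, Step 3 gives $H_n\ge\gamma\kappa\sigma_{n+1}>0$, so no prefix of length at most $n$ reproduces the update. ∎

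**Part (i) without $\gamma>0$.** The source notes that only (iii) depends on $\gamma$, and the same is true here. Define $\gamma'$ like $\gamma$, with the maximum taken over all states. The queries span $\mathcal Q$, so $\gamma'$ is the minimum of a positive continuous function on a sphere and is positive. For $\bar\nu=0$ and $n<\rho$, the display in Step 3 holds at some state with $\gamma'$ in place of $\gamma$. This gives $H_n\ge\gamma'\kappa\sigma_{n+1}>0$, which is all that Step 4 requires.

## C PROOF FOR A FIXED READOUT

*Proof of Corollary 4.* The vector $\delta_S(s,\cdot)$ equals $G^\top(\mathbf h_S(s)-\mathbf h_\varnothing(s))$ plus a multiple of $\mathbf 1$, and $\mathbf a$ is orthogonal to both terms. This proves the first claim and gives $|\mathbf a^\top r_S(s_0,\cdot)|=\eta\|\mathbf a\|_1$.

The positive and negative parts of $\mathbf a$ each have mass $\|\mathbf a\|_1/2$. So two weighted averages of $r_S(s_0,\cdot)$ over the support of $\mathbf a$ differ by $2\eta$, and two tokens in that support have residuals differing by at least $2\eta>0$. The policies therefore differ at $s_0$, and Proposition 1(b) with $\Delta=2\eta$ gives the bound. ∎
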